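# Removing the Mini-Batch Bottleneck of Hamiltonian Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error that data subsampling adds to the simulation of a Hamiltonian stochastic differential equation (SDE). For an integrator of order $p$ and step size $\eta$ run over $K$ reshuffled mini-batches, Franzese et al. (2021) bounded the ergodic error by $\mathcal O(\eta^{\min(p,2)})$ and interpreted the exponent two as a bottleneck. Our main result is a mini-batch integrator whose weak and ergodic errors are both zero. It samples the transition law of the SDE exactly and uses on average $\mathcal O(\sqrt\eta)$ mini-batch gradients per step, independently of $K$. This cost is optimal in $\eta$. We also determine the leading error of the original scheme. Reshuffling adds $K\eta^2/12$ times the gradient variance to the potential, and no balanced, exchangeable ordering of the mini-batches has a smaller coefficient.

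## 1 INTRODUCTION

Hamiltonian samplers explore a posterior density $\propto e^{-U(\theta)}$ on $\mathbb R^d$ by attaching a momentum $r$ to the parameter $\theta$. We consider the Hamiltonian SDE, or underdamped Langevin dynamics, with unit mass and friction $C>0$:
$$
dr_t=-\nabla U(\theta_t)\,dt-Cr_t\,dt+\sqrt{2C}\,dw_t,\qquad d\theta_t=r_t\,dt. \tag{1}
$$
On large datasets, $\nabla U$ is estimated from one of $K$ mini-batches (Chen et al., 2014). Independent draws of the mini-batches typically cause a bias of first order in the step size $\eta$ (Vollmer et al., 2016; Lu et al., 2025).

Franzese et al. (2021, Theorems 2 and 3) treat a randomly ordered pass through the data as an operator splitting. They obtain the ergodic error $\mathcal O(\eta^{\min(p,2)})$ for integrators of weak order $p$. To our knowledge, two is still the highest order proved for a stochastic-gradient discretization of Langevin dynamics. Under strong convexity, Paulin et al. (2025) reach it in Wasserstein distance with forward and backward sweeps, and Lu et al. (2025) reach it with variance reduction. Ye et al. (2026) reach it for non-convex overdamped dynamics by correcting the injected noise.

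A separate line of work uses rejection sampling, following Beskos and Roberts (2005). Chen et al. (2026b) simulate (1) to accuracy $\delta$ at a cost polylogarithmic in $1/\delta$, using full gradients. Chen et al. (2026a) obtain a similar guarantee from stochastic gradients for the proximal sampler. Both methods clip their estimators, which leaves a positive error. The exact method of Blanchet and Zhang (2020) requires an elliptic diffusion with known drift and has infinite expected running time. Some other processes, such as the zig-zag (Bierkens et al., 2019), preserve the posterior under subsampling, but they do not simulate (1).

Our main contribution (Section 4) replaces $\mathcal O(\eta^{\min(p,2)})$ by zero. We construct an integrator that sees only mini-batch gradients and has exactly the transition law of (1). Its expected cost is finite and independent of $K$. It needs a known linear growth bound on the gradients, but no convexity and no bounds on their derivatives. We know of no earlier method that does this at finite expected cost, even for $K=1$.

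The construction starts from the parametrix estimators of Bally and Kohatsu-Higa (2015) and Henry-Labordère et al. (2017), with random times as in Andersson and Kohatsu-Higa (2017). These give signed, unbounded weights rather than samples. A truncated parametrix series has recently been turned into an approximate sampler for diffusion models (arXiv:2612.31494). We avoid both truncation and clipping. We make the estimator bounded conditionally on the endpoint, and we prove an explicit lower bound on the density ratio it estimates. The Bernoulli factory of Huber (2016) then produces an exact accept/reject decision.

Our second contribution (Section 3) concerns the splitting schemes themselves. We replace the upper bound of Franzese et al. by an expansion with an explicit leading term and a remainder that is explicit in $K$. It shows that reordering the mini-batches cannot remove the bottleneck.

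## 2 HAMILTONIAN SDES AND MINI-BATCHES

Write $U=\sum_{i=1}^KU_i$, and let $G_i=K\nabla U_i$ be the rescaled mini-batch gradients, whose average is $\nabla U$. Throughout, $\nabla U$ is locally Lipschitz and, for some $L>0$,
$$
|G_i(\theta)|\le L(1+|\theta|)\qquad\text{for all } i,\theta. \tag{2}
$$
The gradient variance is
$$
\sigma^2(\theta)=\frac1K\sum_{i=1}^K|G_i(\theta)-\nabla U(\theta)|^2 .
$$
With $z=(r,\theta)$, the generator of (1) is $\mathcal L=\mathcal L_0+\mathcal F$, where
$$
\mathcal L_0=r\cdot\nabla_\theta-Cr\cdot\nabla_r+C\Delta_r,\qquad \mathcal F=-\nabla U\cdot\nabla_r .
$$
Put $P_t=\exp(t\mathcal L)$. Under the smoothness and dissipativity conditions of Assumption 1 (Appendix A.1), the unique invariant law is $\rho\propto\exp(-U(\theta)-|r|^2/2)$.

### 2.1 Weak and ergodic errors

A scheme $\psi$ has transition operator $\mathcal Uf(z)=\mathbb E f(\psi(z))$. If it advances time by $h$, its weak error is $\mathcal U-P_h$. If $\nu$ is an invariant law of $\mathcal U$, its ergodic error is
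$$
e(\psi,\phi)=\nu(\phi)-\rho(\phi).
$$

### 2.2 Splitting integrators

Let $\mathcal L_i=\mathcal L_0-G_i\cdot\nabla_r$. Let $\psi_i$ be an integrator of weak order $p\ge1$ and step size $\eta$ for this generator (Assumption 2).

**Definition 1.** Let $K\ge2$. A *schedule with $m$ passes* is a random word $(i_1,\dots,i_{mK})$ that contains every label in $\{1,\dots,K\}$ exactly $m$ times and whose law is invariant under relabelling.

One cycle of the splitting scheme draws a fresh word and applies $\psi_{i_1},\dots,\psi_{i_{mK}}$ in turn. It advances time by $h=mK\eta$, and the chain is observed at the ends of cycles. Random reshuffling, the scheme of Franzese et al., is the case $m=1$. A forward sweep followed by its reverse has $m=2$. Any balanced deterministic word becomes a schedule after random relabelling.

## 3 THE SIZE OF THE SPLITTING BOTTLENECK

For $t\in[0,h]$, let $\eta a_i(t)$ be the time spent on mini-batch $i$ during $[0,t]$. Define
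$$
\gamma(t)=\frac K2\,\mathbb E\big(a_1(t)-a_2(t)\big)^2,\qquad \beta=\frac1{2h}\int_0^h\gamma(t)\,dt .
$$
The number $\beta$ depends only on the schedule.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $m$ and a smooth function $\phi$ whose derivatives all grow at most polynomially. There are $h_0,c>0$, independent of $K$, $\eta$ and the schedule, such that for $mK\eta\le h_0$ every invariant law of the splitting scheme satisfies*
$$
\big|\,e(\psi,\phi)+\beta\eta^2\operatorname{Cov}_\rho(\phi,\sigma^2)\,\big|\le c\,(K^2\eta^3+\eta^p). \tag{3}
$$
*Moreover $\beta\ge K/12$, with equality if and only if the word is almost surely a concatenation of permutations.*

The proof is in Appendix B. To leading order, the splitting replaces $U$ by $U+\beta\eta^2\sigma^2$. This is the mechanism by which a rapidly oscillating force creates an effective potential (Kapitza, 1951). A related variance penalty is known for stochastic gradient descent (Smith et al., 2021).

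If $p\ge3$ and $\sigma^2$ is not constant, taking $\phi=\sigma^2$ shows that every schedule has ergodic order exactly two. Plain reshuffling already has the best coefficient, and symmetric sweeps do not improve it. If $\sigma^2$ is constant, the error is $\mathcal O(\eta^{\min(p,3)})$ for fixed $K$.

As an example, take $d=1$ and $U=\theta^2/2$. Let half of the mini-batches have $G_i=(1+\alpha)\theta$ and the other half $G_i=(1-\alpha)\theta$, with $\alpha\ne0$. Reshuffling gives
$$
e(\psi,\theta^2)=-\frac{\alpha^2K\eta^2}{6}+\mathcal O(K^2\eta^3+\eta^p).
$$
If $p\ge2$ and $K\eta$ is held at a small constant, this error has order $\eta$. Uniformly in $K$, reshuffling is therefore no better than first order.

## 4 AN EXACT MINI-BATCH INTEGRATOR

Put $\ell(z)=1+|\theta|+|r|$. The scheme in the next theorem is defined in Section 4.2.

**Theorem 2.** *Assume (2) with $L$ known. There is a scheme $\psi$, which accesses the data only by evaluating $G_i$ for independent uniform labels $i$, with the following properties.*

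1. *For every $\eta>0$ and every starting point, it terminates almost surely, and*
$$
\mathcal U=\exp(\eta\mathcal L).
$$
2. *For $\eta\le1$, the expected number of mini-batch gradients used in a step from $z$ is at most*
$$
c\,\big(\sqrt\eta\,\ell(z)+\eta\,\ell(z)^2\big),
$$
*where $c$ depends only on $d$, $C$ and $L$.*
3. *Under Assumption 1, $e(\psi,\phi)=0$ for every $\rho$-integrable $\phi$. From a fixed starting point, the chain with $\eta=1$ is within total variation distance $\delta$ of $\rho$ after an expected $\mathcal O(\log(1/\delta))$ mini-batch gradients, uniformly in $K$.*

The proof is in Appendix C. It applies unchanged to any unbiased random gradient that satisfies (2) almost surely.

The starting point is the Dyson, or parametrix, series around the force-free semigroup $Q_t=\exp(t\mathcal L_0)$:
$$
P_\tau=Q_\tau+\sum_{n\ge1}\int_{\tau_0+\dots+\tau_n=\tau}Q_{\tau_0}\mathcal FQ_{\tau_1}\cdots\mathcal FQ_{\tau_n}\,d\tau_1\cdots d\tau_n . \tag{4}
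$$
Each term is linear in every occurrence of $\nabla U$. Using an independent mini-batch for each occurrence therefore adds no bias. The difficulty is to sample from this signed series.

### 4.1 A bounded estimator of the transition density

The kernel $Q_t(z,\cdot)$ is $\mathcal N(A_tz,\Sigma_t)$, where
$$
A_t=\begin{pmatrix}e^{-Ct}&0\\(1-e^{-Ct})/C&1\end{pmatrix},\qquad v_t=A_t\binom10,\qquad \Sigma_t=2C\int_0^tv_uv_u^\top du .
$$
These matrices act blockwise on $\mathbb R^d\times\mathbb R^d$. Fix $z$ and a duration
$$
0<\tau\le\tau_*(z):=\min\Big\{\frac1C,\ \frac1{\sqrt d},\ \frac{C}{72^2\,dL^2\ell(z)^2}\Big\}. \tag{5}
$$
For $\xi\in\mathbb R^{2d}$, set
$$
s=72L\,\ell(z)\sqrt{d\tau/C}\le1,\qquad \omega=\Big(1-\frac1{4d}\Big)^{-1},\qquad \Lambda(\xi)=e^{|\xi|^2/(8d)} .
$$
Parametrize endpoints as $A_\tau z+\Sigma_\tau^{1/2}\xi$. Let $g(\xi)$ be the density of $P_\tau(z,\cdot)$ with respect to $Q_\tau(z,\cdot)$ at that endpoint.

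For $n\ge1$, draw durations $(\tau_0,\dots,\tau_n)\sim\tau\cdot\mathrm{Dirichlet}(1,\tfrac12,\dots,\tfrac12)$ and independent uniform labels $i_1,\dots,i_n$. Given $\chi=(\chi_0,\dots,\chi_n)\in(\mathbb R^{2d})^{n+1}$, define the *skeleton*
$$
y_{-1}=z,\qquad y_j=A_{\tau_j}y_{j-1}+\Sigma_{\tau_j}^{1/2}\chi_j,\qquad \zeta_j=\sqrt{\tau_j}\,v_{\tau_j}^\top\Sigma_{\tau_j}^{-1/2}\chi_j\in\mathbb R^d .
$$
With $\theta(y)$ denoting the position component of $y$, its weight is
$$
F_n(\chi)=\kappa_n\prod_{j=1}^n\big(-G_{i_j}(\theta(y_{j-1}))\cdot\zeta_j\big),\qquad \kappa_n=\frac{(\pi\tau)^{n/2}}{\Gamma(1+n/2)} .
$$
Define the matrix $\Pi$ by $y_n=A_\tau z+\Sigma_\tau^{1/2}\Pi\chi$. The semigroup property of $Q$ gives $\Pi\Pi^\top=I$.

**The estimator $Y$ at a given $\xi$.**

1. Draw $n\ge1$ with probability $2^{-n}$, then the durations and labels.
2. Draw $\chi'\sim\mathcal N(0,\omega I_{2d(n+1)})$ and put $\chi^\perp=(I-\Pi^\top\Pi)\chi'$.
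3. Return $Y=(2\omega^d)^n\,e^{-|\chi^\perp|^2/(8d)}\,F_n(\Pi^\top\xi+\chi^\perp)$.

One draw uses two mini-batch gradients on average.

**Proposition 1.** *Under (2) and (5), for almost every $\xi$,*
$$
|Y|\le s\Lambda(\xi),\qquad \mathbb E[Y\mid\xi]=g(\xi)-1,\qquad g(\xi)\ge\frac1{2\Lambda(\xi)} .
$$

### 4.2 The integration scheme

We use the following published result.

**Linear Bernoulli factory** (Huber, 2016). *Let $\lambda>1$ and $\varepsilon\in(0,1)$ be known. Given independent tosses of a coin with unknown probability of heads $q\le(1-\varepsilon)/\lambda$, one can generate an event of probability exactly $\lambda q$. The expected number of tosses is at most $9.5\lambda/\varepsilon$.*

**A substep of duration $\tau\le\tau_*(z)$.**

1. With probability $1/(1+s\omega^d)$ draw $\xi\sim\mathcal N(0,I_{2d})$, and otherwise draw $\xi\sim\mathcal N(0,\omega I_{2d})$. Put $B=s\Lambda(\xi)$ and $\lambda=2B/(1+B)$.
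2. A *toss* draws a fresh $Y$ at this $\xi$ and shows heads with probability $(1-Y/B)/2$. Let $q$ be the resulting probability of heads given $\xi$. Generate a rejection event of probability $\lambda q$ as follows.
   - If $B\le1$, make one toss with probability $\lambda$, and reject if it is made and shows heads.
   - If $B>1$, use the factory with $\varepsilon=1/(4B\Lambda(\xi))$.
3. On rejection, return to step 1. Otherwise output $A_\tau z+\Sigma_\tau^{1/2}\xi$.

One step of $\psi$ performs substeps until time $\eta$ has elapsed. Each has duration equal to the smaller of the remaining time and $\tau_*$ at the current state.

The next result shows that the order $\sqrt\eta$ cannot be lowered. It also shows that the random cost cannot be replaced by a fixed budget below $K$.

**Proposition 2.** *Let $d=1$, $z=0$ and $G_i(\theta)=\theta+x_i$, with $x\in\{0,1\}^K$ unknown. Suppose an algorithm accesses $x$ only through mini-batch gradients and samples $P_\eta(0,\cdot)$ exactly for every $x$.*

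1. *For small $\eta$, its expected number of evaluations is at least $\sqrt\eta/c$, where $c$ depends only on $C$.*
2. *For some $x$, it evaluates all $K$ mini-batches with positive probability.*

**On the constants.** The numerical constants are not optimized, and (5) is conservative. For log-concave targets and a fixed positive tolerance, the bounds of Chen et al. (2026a,b) have better dependence on the dimension. Independence of $K$ always refers to fixed bounds on the rescaled gradients $G_i$. For batches of equal size, such bounds are inherited from the rescaled single-observation gradients. As usual in exact simulation, we assume exact arithmetic and exact draws from standard distributions.

## 5 CONCLUSIONS

The second-order bottleneck comes from the way splitting schemes use mini-batches. Their leading error is a shift of the potential by $\beta\eta^2\sigma^2$, with $\beta\ge K/12$ for every schedule. The same mini-batch gradients suffice to simulate the Hamiltonian SDE with no error, at an expected cost independent of $K$. We have not tested the scheme numerically, and making it efficient in high dimension remains open.

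## A DERIVATIONS FOR SECTION 2

### A.1 Assumptions and notation

Call a family of smooth functions *tame* if, for each $j\ge0$, there is a $c$ such that $|\nabla^jf(z)|\le c(1+|z|)^c$ for every member $f$. We write $\mathcal O_*(x)$ for a function bounded by $cx(1+|z|)^c$, with $c$ uniform over the tame family under discussion. Let $b_i(z)=(-G_i(\theta)-Cr,\ r)$, and let $b$ be the average of the $b_i$.

**Assumption 1.** In addition to (2), the $G_i$ are smooth and $\sup_{i,\theta}|\nabla^jG_i(\theta)|\le L_j$ for all $j\ge1$. There are $R_1,R_2>0$ such that $\theta\cdot\nabla U(\theta)\ge R_1|\theta|^2-R_2$.

**Assumption 2.** Each application of $\psi_i$ uses fresh randomness. Uniformly in $i$, $K$, $z$ and $\eta\le1$,
$$
\psi_i(z)=z+\eta b_i(z)+\eta^{1/2}X+\eta^{3/2}X',
$$
where $\mathbb EX=0$, $\|X\|_{L^q}\le c_q$ and $\|X'\|_{L^q}\le c_q(1+|z|)$ for all finite $q$. On tame families, its transition operator satisfies $\mathcal U_if=e^{\eta\mathcal L_i}f+\mathcal O_*(\eta^{p+1})$, with the same uniformity.

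The first condition holds, for example, for the leapfrog scheme and for the exact flow of $\mathcal L_i$. In Appendices A and B, constants may depend on $U,d,C,m,\phi$ and the constants in these assumptions. They do not otherwise depend on the splitting, and they never depend on $K$ or $\eta$.

### A.2 Regularity of the semigroup

**Lemma 1.** *Let Assumption 1 hold, and let $f$ range over a tame family.*

1. *The functions $P_tf$ with $t\le1$, and $e^{t_1\mathcal L_{i_1}}\cdots e^{t_k\mathcal L_{i_k}}f$ with $\sum t_j\le1$, form a tame family. Also $|\nabla P_tf|\le cP_t|\nabla f|$ for $t\le1$, with $c$ independent of $f$.*
2. *For some $c$, the functions $e^{t/c}(P_tf-\rho(f))$, $t\ge0$, form a tame family.*

*Proof.* The noise is additive, and the drifts have linear growth and bounded derivatives. By Gronwall's inequality, over times at most one, all derivatives of the stochastic flow are bounded by deterministic constants, and $\|z_t\|_{L^q}\le c_q(1+|z|)$. Differentiating under the expectation proves part 1.

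Dissipativity and the quadratic growth of $U$ imply Condition 3.1 of Mattingly et al. (2002) for $U-\min U$. Their Theorem 3.2 gives, for each integer $k\ge1$ and all measurable $f$ with $|f|\le(1+|z|^2)^k$,
$$
|P_tf(z)-\rho(f)|\le c\,e^{-t/c}(1+|z|^2)^k. \tag{6}
$$

To transfer this to derivatives, we use a Girsanov coupling as in Guillin and Wang (2012). For $v\in\mathbb R^{2d}$ with $|v|\le1$, let $x_v(t)$ be the cubic with $(\dot x_v,x_v)=v$ at $t=0$ and $(\dot x_v,x_v)=0$ at $t=1$. The process $z_t+(\dot x_v,x_v)$ solves (1) with the additional force
$$
k_v=\ddot x_v+C\dot x_v+\nabla U(\theta_t+x_v)-\nabla U(\theta_t).
$$
This force and all its $v$-derivatives are bounded. Hence
$$
P_1f(z+v)=\mathbb E_z\Big[f(z_1)\exp\Big(-\frac1{\sqrt{2C}}\int_0^1k_v\cdot dw-\frac1{4C}\int_0^1|k_v|^2dt\Big)\Big].
$$
Differentiating at $v=0$ and applying Cauchy–Schwarz gives $|\nabla^jP_1f|\le c_j(P_1f^2)^{1/2}$. For $t\ge1$, apply this to $P_{t-1}f-\rho(f)$ and use (6). For $t\le1$, use part 1. ∎

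## B DERIVATIONS FOR SECTION 3

### B.1 Moment bounds

**Lemma 2.** *Let $h\le1$ and $q\ge2$. Conditionally on any word, the iterates $z_k$ of one cycle started at $z$ satisfy*
$$
\|z_k-z\|_{L^q}\le c\,(h|z|+\sqrt h). \tag{7}
$$
*For $h\le h_0(q)$, every invariant law satisfies $\nu(|z|^{2q})\le c$.*

*Proof.* By Assumption 2,
$$
z_k-z=\eta\sum_{j\le k}b_{i_j}(z_{j-1})+\eta^{1/2}\sum_{j\le k}X_j+\eta^{3/2}\sum_{j\le k}X_j' .
$$
The middle term is a martingale, with $L^q$ norm at most $c\sqrt h$ by Burkholder's inequality. Discrete Gronwall then gives (7). The word is balanced, so $\eta\sum_{j\le mK}b_{i_j}(z)=hb(z)$. Since the $b_i$ are uniformly Lipschitz, (7) yields
$$
|\mathbb E(z_{mK}-z)-hb(z)|\le ch^{3/2}(1+|z|).
$$

Define
$$
V=1+U-\min U+\tfrac12|r+\tfrac C2\theta|^2+\tfrac{C^2}8|\theta|^2 .
$$
This function is comparable to $1+|z|^2$, has bounded Hessian, and satisfies
$$
b\cdot\nabla V=-\tfrac C2\big(|r|^2+\theta\cdot\nabla U\big)\le c-V/c .
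$$
A second-order Taylor expansion gives
$$
\mathcal UV^q\le V^q+h\,b\cdot\nabla V^q+ch^{3/2}V^q+cV^{q-1}(h^2V+h).
$$
For small $h$, the right side is at most $(1-h/c')V^q+c'h$. Iterating gives $\limsup_k\mathcal U^kV^q\le c'^2$ pointwise. By invariance and dominated convergence, $\nu(V^q\wedge N)\le c'^2$ for every $N$. Let $N\to\infty$. ∎

If the $\psi_i$ are Feller, the same drift inequality shows that an invariant law exists.

### B.2 Expansion of one cycle

Let $\mathcal K=\nabla\sigma^2\cdot\nabla_r$.

**Lemma 3.** *For $h\le1$ and $f$ in a tame family,*
$$
\mathcal Uf=P_hf-h\beta\eta^2\,\mathcal Kf+\mathcal O_*\big(h(K^2\eta^3+\eta^p)\big).
$$

*Proof.* **Reduction to exact flows.** Fix the word and write $E_k=e^{\eta\mathcal L_{i_k}}$. Then
$$
\mathcal U_{i_1}\cdots\mathcal U_{i_{mK}}-E_1\cdots E_{mK}=\sum_k\mathcal U_{i_1}\cdots\mathcal U_{i_{k-1}}(\mathcal U_{i_k}-E_k)E_{k+1}\cdots E_{mK}.
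$$
By Lemma 1, Assumption 2 and (7), this operator sends $f$ to $\mathcal O_*(h\eta^p)$. It remains to study the diffusion $z_t$ whose force is $-G_{i_k}$ on $[(k-1)\eta,k\eta)$.

**The accumulated gradient error.** Put $D_i=G_i-\nabla U$ and
$$
S_t(\theta)=\eta\sum_ia_i(t)D_i(\theta).
$$
Since $\sum_iD_i=0$, we have $S_0=S_h=0$. Exchangeability gives $\mathbb ES_t=0$. For any Hilbert seminorm, it also gives
$$
\mathbb E\|S_t\|^2=\eta^2\big(\mathbb Ea_1^2-\mathbb Ea_1a_2\big)\sum_i\|D_i\|^2=\eta^2\gamma(t)\,\frac1K\sum_i\|D_i\|^2. \tag{8}
$$
In particular, $\mathbb E|S_t(\theta)|^2=\eta^2\gamma(t)\sigma^2(\theta)$. Note that $\gamma\le Km^2/2$.

Now use the norm
$$
\|F\|^2=\sum_{j\le d+2}\int|\nabla^jF|^2(1+|\theta|)^{-d-3}\,d\theta
$$
and put $N_t=\|S_t\|$. Assumption 1 gives $\|D_i\|\le c$. Thus $N_t\le c$ surely, and $\mathbb EN_t^2\le cK\eta^2$ by (8). By Sobolev embedding on unit balls, $S_t$ and its first two derivatives are $\mathcal O_*(N_t)$.

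**A change of momentum.** Put $\tilde z_t=(r_t+S_t(\theta_t),\theta_t)$, which equals $z_t$ at times $0$ and $h$. The Jacobian $\nabla S_t$ is symmetric because $S_t$ is a gradient. Itô's formula therefore shows that $\tilde z_t$ has generator $\mathcal L+\mathcal A_t$, where
$$
\mathcal A_t=-S_t\cdot\nabla_\theta+\big(CS_t+(\nabla S_t)r\big)\cdot\nabla_r-\tfrac12\nabla|S_t|^2\cdot\nabla_r .
$$
The first two terms are linear in $S_t$ and have mean zero. Hence
$$
\mathbb E\mathcal A_t=-\tfrac12\eta^2\gamma(t)\,\mathcal K. \tag{9}
$$

**Duhamel expansion.** Let $T_tf(z)=\mathbb E_z[f(\tilde z_t)\mid\text{word}]$. Itô's formula gives $T_t=P_t+\int_0^tT_u\mathcal A_uP_{t-u}\,du$ on tame functions. Applying this twice,
$$
T_hf=P_hf+\int_0^hP_t\mathcal A_tP_{h-t}f\,dt+\int_0^h\!\!\int_0^tT_u\mathcal A_uP_{t-u}\mathcal A_tP_{h-t}f\,du\,dt .
$$
The gradient of $\mathcal A_tP_{h-t}f$ is $\mathcal O_*(N_t)$. By Lemma 1, this remains true after applying $P_{t-u}$. The moments of $\tilde z_u$ are bounded uniformly over words, so the last integrand is $\mathcal O_*(N_uN_t)$. By Cauchy–Schwarz, the double integral has mean $\mathcal O_*(h^2K\eta^2)$.

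The identity $P_t-I=\int_0^tP_u\mathcal L\,du$ and Lemma 1 give $P_t\mathcal KP_{h-t}f=\mathcal Kf+\mathcal O_*(h)$. By (9), the single integral therefore has mean $-h\beta\eta^2\mathcal Kf+\mathcal O_*(h^2K\eta^2)$. Finally, $h^2K\eta^2=mhK^2\eta^3$. ∎

### B.3 Proof of Theorem 1

**The expansion.** We follow Talay and Tubaro (1990), using a discrete Poisson equation as in Lu et al. (2025). Put $\bar\phi=\phi-\rho(\phi)$ and
$$
f_h=h\sum_{k\ge0}P_{kh}\bar\phi,\qquad f=\int_0^\infty P_t\bar\phi\,dt .
$$
By Lemma 1 these functions form a tame family. They satisfy $(I-P_h)f_h=h\bar\phi$ and $\mathcal Lf=-\bar\phi$. Moreover,
$$
f-f_h=\sum_{k\ge0}\int_0^h(h-t)P_{kh+t}\mathcal L\phi\,dt .
$$
Since $\rho(\mathcal L\phi)=0$, the functions $(f-f_h)/h$ are also tame.

Invariance gives $h\,\nu(\bar\phi)=\nu((\mathcal U-P_h)f_h)$. Lemmas 2 and 3, together with $\beta\le Km^2/4$, then yield
$$
\nu(\bar\phi)=-\beta\eta^2\,\nu(\mathcal Kf)+\mathcal O(K^2\eta^3+\eta^p). \tag{10}
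$$
In particular, $\nu-\rho$ is $\mathcal O(K\eta^2+\eta^p)$ on any tame family, for sufficiently small $h$. Applying this to $\mathcal Kf$ lets us replace $\nu(\mathcal Kf)$ by $\rho(\mathcal Kf)$ in (10) without changing the order of the remainder. Only finitely many moments have been used, which fixes $h_0$.

Gaussian integration by parts gives $\rho(\mathcal Kf)=\rho(f\,r\cdot\nabla\sigma^2)$. Since $\sigma^2$ depends only on $\theta$,
$$
0=\rho\big(\mathcal L(\sigma^2f)\big)=-\rho(\sigma^2\bar\phi)+\rho(f\,r\cdot\nabla\sigma^2).
$$
Hence $\rho(\mathcal Kf)=\operatorname{Cov}_\rho(\phi,\sigma^2)$, which proves (3).

**The optimal schedule.** Write $a=(a_1,\dots,a_K)$ and $t/\eta=k+x$, with $k$ an integer and $x\in[0,1]$. Exchangeability gives
$$
\gamma(t)=\frac K{K-1}\Big(\mathbb E|a(t)|^2-\frac{(k+x)^2}K\Big).
$$
During one step a single coordinate of $a$ increases by one, so
$$
|a(t)|^2=(1-x)\,|a(k\eta)|^2+x\,|a((k+1)\eta)|^2-x(1-x).
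$$
An integer vector with a prescribed sum has minimal norm exactly when its entries differ by at most one. This holds for every $a(k\eta)$ exactly when the word is a concatenation of permutations.

For such words, $\gamma$ has period $K\eta$, and $|a(t)|^2=k+x^2$ during the first period. The time average of $\gamma$ is therefore
$$
\frac K{K-1}\Big(\frac{K-1}2+\frac13-\frac K3\Big)=\frac K6 ,
$$
and the minimal value of $\beta$ is $K/12$. ∎

## C DERIVATIONS FOR SECTION 4

In C.1 and C.2, fix $z$ and $\tau\le\tau_*(z)$. Write $\ell=\ell(z)$ and $\epsilon=L\ell\sqrt{d\tau/C}=s/72$.

### C.1 A bound on the weights

**Lemma 4.** *For any positive durations summing to $\tau$, any labels and any $\chi$, put $u=|\chi|/\sqrt d$. Then*
$$
1+|\theta(y_j)|\le\ell(1+u),\qquad |F_n(\chi)|\le\Big(\frac{8\epsilon(1+u^2)}n\Big)^n. \tag{11}
$$

*Proof.* Let $t=\tau_0+\dots+\tau_j\le1$. The position $\theta(y_j)$ is $\theta+(1-e^{-Ct})r/C$ plus a linear function of $\chi$. The squared operator norm of that function is
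$$
(\Sigma_t)_{22}\le 2Ct^3/3\le\tau^2\le1/d .
$$
This proves the first bound.

Next we show that
$$
t\,v_t^\top\Sigma_t^{-1}v_t\le2/C\qquad\text{for } Ct\le1. \tag{12}
$$
Let $x(t')=t'(1-t'/t)^2$ and $k=\ddot x+C\dot x$. The pair $(\dot x,x)$ moves from $(1,0)$ to $(0,0)$ in time $t$. Variation of constants gives $v_t=-\int_0^tv_{t-t'}k(t')\,dt'$. Direct integration gives
$$
\int_0^tk^2=\frac4t-C+\frac{2C^2t}{15}\le\frac4t .
$$
By Cauchy–Schwarz, $(a^\top v_t)^2\le\frac{2}{Ct}\,a^\top\Sigma_ta$ for all $a\in\mathbb R^2$. Taking $a=\Sigma_t^{-1}v_t$ proves (12).

Thus $|\zeta_j|\le\sqrt{2/C}\,|\chi_j|$. The arithmetic–geometric mean inequality gives
$$
\prod_{j=1}^n|\zeta_j|\le\Big(\frac{2d\,u^2}{Cn}\Big)^{n/2}.
$$
Since $\Gamma(1+x)\ge(x/e)^x$, we also have $\kappa_n\le(2\pi e\tau/n)^{n/2}$. Combining these bounds with (2),
$$
|F_n|\le\Big(\frac{\sqrt{4\pi e}\;\epsilon\,u(1+u)}n\Big)^n .
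$$
Finally, $\sqrt{4\pi e}<6$ and $u(1+u)\le\frac43(1+u^2)$. ∎

### C.2 Proof of Proposition 1

**Boundedness.** Apply $(x/n)^n\le e^{x-n}$ with $x=(1+u^2)/8$ in (11). This gives
$$
|F_n(\chi)|\le(64\epsilon/e)^n\,e^{1/8}\,e^{|\chi|^2/(8d)} .
$$
For $\chi=\Pi^\top\xi+\chi^\perp$ we have $|\chi|^2=|\xi|^2+|\chi^\perp|^2$. Bernoulli's inequality gives $\omega^d\le4/3$. Since $512/(3e)<63$ and $63\epsilon<1$,
$$
|Y|\le(63\epsilon)^n e^{1/8}\Lambda(\xi)\le72\epsilon\,\Lambda(\xi)=s\Lambda(\xi).
$$

**The Girsanov density.** Let $z_t$ now denote the force-free process started at $z$, and put
$$
M_t=-\frac1{\sqrt{2C}}\int_0^t\nabla U(\theta_{t'})\cdot dw_{t'} .
$$
For fixed $t\in(0,\tau)$, represent $(z_t,z_\tau)$ as a skeleton with durations $(t,\tau-t)$ and standard Gaussian $\chi\in\mathbb R^{4d}$. The first bound in (11) gives
$$
\frac\tau{2C}|\nabla U(\theta_t)|^2\le\epsilon^2(1+u^2). \tag{13}
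$$
Jensen's inequality in time gives $\mathbb Ee^{3\langle M\rangle_\tau}\le\mathbb Ee^{3\epsilon^2(1+u^2)}<\infty$. Novikov's condition holds, so with $\xi=\Sigma_\tau^{-1/2}(z_\tau-A_\tau z)$,
$$
g(\xi)=\mathbb E\big[e^{M_\tau-\langle M\rangle_\tau/2}\,\big|\,\xi\big]. \tag{14}
$$

Define $Z^{(0)}=1$ and $Z^{(n)}_t=\int_0^tZ^{(n-1)}\,dM$. Then $Z^{(n)}$ is the coefficient of $x^n$ in $\exp(xM-x^2\langle M\rangle/2)$ (Revuz and Yor, 1999, Chapter IV, §3). In particular it has all moments, and
$$
\sum_n|Z^{(n)}_\tau|\le e^{|M_\tau|+\langle M\rangle_\tau/2}.
$$
The right side is integrable. Indeed, $e^{\pm2M-2\langle M\rangle}$ is a supermartingale, so Cauchy–Schwarz gives $\mathbb Ee^{\pm M_\tau+\langle M\rangle_\tau/2}\le(\mathbb Ee^{3\langle M\rangle_\tau})^{1/2}$. It follows that
$$
g=1+\sum_{n\ge1}g_n\quad\text{almost everywhere},\qquad g_n(\xi)=\mathbb E[Z^{(n)}_\tau\mid\xi].
$$

**Unbiasedness.** For continuous $f$ of polynomial growth, Itô's formula gives
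$$
f(z_t)=Q_tf(z)+\sqrt{2C}\int_0^t\nabla_rQ_{t-t'}f(z_{t'})\cdot dw_{t'} .
$$
By the Itô isometry, for $n\ge1$,
$$
\mathbb E[Z_t^{(n)}f(z_t)]=\int_0^t\mathbb E\big[Z_{t'}^{(n-1)}\,\mathcal FQ_{t-t'}f(z_{t'})\big]\,dt' .
$$
By induction, $\mathbb E[Z^{(n)}_\tau f(z_\tau)]$ is the $n$-th term of (4) applied to $f$.

Differentiating the Gaussian kernel gives, for standard Gaussian $\chi_0\in\mathbb R^{2d}$,
$$
\nabla_rQ_tf(y)=\mathbb E\big[f(A_ty+\Sigma_t^{1/2}\chi_0)\;v_t^\top\Sigma_t^{-1/2}\chi_0\big].
$$
The durations $(\tau_1,\dots,\tau_n)$ have density $\kappa_n^{-1}\prod_{j\ge1}\tau_j^{-1/2}$. Averaging over the independent labels replaces each $G_{i_j}$ by $\nabla U$. The $n$-th term of (4) therefore equals $\mathbb E[F_n(\chi)f(y_n)]$ for standard Gaussian $\chi$. All these integrals converge absolutely by (11). Hence
$$
g_n(\xi)=\mathbb E[F_n(\chi)\mid\Pi\chi=\xi]. \tag{15}
$$

Since $\Pi\Pi^\top=I$, the variable $\Pi\chi$ is independent of the durations and labels. Given these and $\Pi\chi=\xi$, the vector $\chi-\Pi^\top\xi$ is standard Gaussian on $\ker\Pi$, which has dimension $2dn$. Its density relative to the Gaussian of variance $\omega$ on that space is $\omega^{dn}e^{-|\chi^\perp|^2/(8d)}$. Thus $\mathbb E[Y\mid\xi,n]=2^ng_n(\xi)$. Averaging over $n$ gives $\mathbb E[Y\mid\xi]=g(\xi)-1$.

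**The lower bound.** For a standard Gaussian skeleton with two pieces, $\mathbb E[1+u^2\mid\xi]=3+|\xi|^2/d$. Apply Jensen's inequality to (14). Bound $\mathbb E[M_\tau\mid\xi]=g_1(\xi)$ by (15) and (11), and bound the quadratic variation by (13). This gives
$$
\log g(\xi)\ge-\Big(8\epsilon+\frac{\epsilon^2}2\Big)\Big(3+\frac{|\xi|^2}d\Big)\ge-\frac38-\frac{|\xi|^2}{8d},
$$
because $\epsilon\le1/72$. Since $e^{-3/8}>1/2$, the proof is complete. ∎

### C.3 Proof of Theorem 2

**A substep is exact.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^{2d}$. Then $\Lambda\varphi$ is $\omega^d$ times the density of $\mathcal N(0,\omega I)$. The proposal therefore has density $(1+B)\varphi/(1+s\omega^d)$.

By Proposition 1, the toss is well defined, and
$$
q=\frac{1+B-g}{2B},\qquad \lambda q=1-\frac g{1+B}.
$$
If $B>1$, then $g/(1+B)\ge1/(4B\Lambda)=\varepsilon$, so the factory applies. A trial thus produces an accepted $\xi$ with sub-probability density $g\varphi/(1+s\omega^d)$. The number of trials is geometric with mean $1+s\omega^d$, and the accepted $\xi$ has density $g\varphi$. The output has law $P_\tau(z,\cdot)$.

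**Cost of a substep.** Let $T(\xi)$ be the expected number of tosses in a trial. If $B\le1$, then $(1+B)T=2B$. If $B>1$, then $\lambda<2$, so $T\le76B\Lambda$ and $(1+B)T\le152B^2\Lambda$. Since $s\le1\le\Lambda$, both cases give $(1+B)T\le152s\Lambda^3$.

By Wald's identity, the expected total number of tosses is
$$
\int(1+B)\,T\,\varphi\,d\xi\le152s\Big(1-\frac3{4d}\Big)^{-d}\le608s .
$$
Each toss uses two gradients in conditional expectation given the past. A substep therefore uses at most $1216s$ gradients on average.

**A full step.** Each duration depends only on the current state and the elapsed time. By the strong Markov property, the successive states have the joint law of a solution of (1) observed at the corresponding stopping times.

For this solution, put $\ell_*=\sup_{t\le\eta}\ell(z_t)$, which is almost surely finite. Every substep except the last has duration at least $1/(c\ell_*^2)$. There are at most $c\eta\ell_*^2$ such substeps. Hence the scheme terminates and its output has law $P_\eta(z,\cdot)$. This proves part 1.

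Those substeps have $s\le1$, and the last has $s\le c\sqrt\eta\,\ell_*$. The expected cost is therefore at most $c\,\mathbb E[\eta\ell_*^2+\sqrt\eta\,\ell_*]$. For $\eta\le1$, (2) and the inequalities of Gronwall and Doob give $\mathbb E\ell_*^2\le c\,\ell(z)^2$. All constants depend only on $d,C,L$. This proves part 2.

Under Assumption 1, (6) shows that $\rho$ is the unique invariant law of $P_\eta$, so the ergodic error is zero. It also shows that $\mathcal O(\log(1/\delta))$ unit steps give total variation error at most $\delta$, and that $\sup_t\mathbb E\ell(z_t)^2<\infty$. Part 2 then bounds the expected cost of each step by a constant. This proves part 3. ∎

### C.4 Proof of Proposition 2

Until its first evaluation, the algorithm behaves identically for all $x$. The probability that it evaluates anything is therefore at least the total variation distance between the laws for $x=(0,\dots,0)$ and $x=(1,\dots,1)$. Their momentum marginals are Gaussian, with common variance $2C\eta(1+o(1))$ and means differing by $\eta(1+o(1))$. The distance is at least $\sqrt\eta/c$, which proves part 1.

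For part 2 we use the parity argument from decision-tree complexity (see Nisan and Szegedy, 1994). Suppose that, for every $x$, the algorithm almost surely leaves some mini-batch unread. Fix its internal randomness. The cube $\{0,1\}^K$ then splits into subcubes of positive dimension, on each of which the output is constant. Writing $|x|=\sum_ix_i$ and averaging over the randomness,
$$
\sum_x(-1)^{|x|}\,\mathbb E_x e^{\mathrm ik\theta_\eta}=0\qquad\text{for all }k\in\mathbb R. \tag{16}
$$

Under (1), $\theta_\eta\sim\mathcal N(-\mu|x|/K,\ \varsigma^2)$, with $\mu$ and $\varsigma$ independent of $x$. Here $\mu=1-y(\eta)$, where $\ddot y+C\dot y+y=0$, $y(0)=1$ and $\dot y(0)=0$. The energy $y^2+\dot y^2$ is below one at all positive times, so $\mu>0$. For $k=\pi K/\mu$, the sum in (16) equals $2^Ke^{-k^2\varsigma^2/2}$, which is not zero. This contradiction proves part 2. ∎
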